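# The Trade-off Between Evaluations and Convex Subproblems in Separable Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sequential convex programming (SCP) finds an $\varepsilon$-stationary point of a penalized separable problem with $O(\Lambda)$ parallel evaluation rounds and $O(\Lambda)$ convex subproblems, where $\Lambda$ is proportional to $\varepsilon^{-2}$. We ask how many rounds can be saved by solving more subproblems when the expensive maps belong to $k$ scalar subsystems. For every $\theta>0$, a randomized method that accesses the convex cost through $Q$ subproblems needs $\Omega(\Lambda Q^{-(1+\theta)/k})-1$ rounds. The hard instances include one large convex subsystem. Conversely, for smooth expensive terms, $k\le\Lambda$ and $2\le R\le\Lambda$, we attain $O(\Lambda R^{-1/2}\log^2R)$ rounds with $O(\Lambda^2(65R)^k)$ subproblems. For smooth terms, polynomially many subproblems therefore allow $o(\Lambda)$ rounds if and only if $k=o(\log\Lambda)$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, polynomial-time methods need $\Omega(\Lambda)$ rounds on instances with $k\le\Lambda^\theta$, even when given a program for the convex cost.**

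## I. Introduction

In a network of nonlinear subsystems, some local models may be simulators whose evaluation costs far more than solving a convex program. It is then natural to compute more between evaluations in order to evaluate less often. This paper studies how much computation such a saving requires.

Tran Dinh, Necoara and Diehl [1] treat separable nonconvex problems by a two-level method. Its outer loop evaluates the local maps and their Jacobians in parallel. Its inner loop solves one convex subproblem by dual decomposition. Their descent estimate gives $O(\varepsilon^{-2})$ outer iterations, the usual rate for such methods [2], [3]. Their test problems have scalar subsystems, and they report that cheaper inner loops lead to more outer iterations. We ask how far this exchange can be pushed in the opposite direction.

Existing lower bounds do not settle the question. Carmon et al. [4] proved an $\Omega(\varepsilon^{-2})$ bound for one black box of growing dimension. Zhou, Liu and Suzuki [5] obtained it in dimension seven. Ou, Paudice and Wang [6] obtained it, up to logarithms, in dimension six, and in dimension four for deterministic methods. A single univariate function, however, needs only $O(\log(1/\varepsilon))$ evaluations [7].

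Closest to our setting, Hamaguchi, Marumo and Takeda [8] count objective and proximal calls separately. They show that deterministic first-order methods need $\Omega(\varepsilon^{-2})$ calls of each kind, again with a high-dimensional black box. In their model both optimal counts are attained at once, as also happens for several convex problems [9], [10]. We show that this fails for scalar black boxes.

*Contribution:* Let $\Lambda=L\Delta/\varepsilon^2$, where $L$ is the curvature constant and $\Delta$ bounds the initial gap. Suppose that $k$ scalar subsystems are expensive to evaluate.

1. With $Q$ exact convex subproblems, every method needs $\Omega(\Lambda Q^{-(1+\theta)/k})-1$ rounds (Theorem 1). Thus the outer loop of [1] is optimal up to a constant when $k\ge\log Q$.
2. For smooth expensive terms, a new algorithm shows that $Q^{1/k}$ is the right parameter (Theorem 2). If $\log\Lambda\le k\le\Lambda$, saving a large factor $S\le\Lambda^{1/3}$ in rounds takes $S^{\Theta(k)}$ subproblems (Corollary 1).
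3. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the $\Omega(\Lambda)$ bound persists for polynomial-time methods with explicit convex data and $k\le\Lambda^\theta$ (Theorem 3).

The constant in the exponent $\Theta(k)$ is determined only up to a factor of two. The lower bounds concern the penalized problem, and they use one large subsystem with a convex cost.

Our construction builds on the chain of hidden directions in [4]. The new element is a clock that selects where the scalar maps act on the chain. The evaluation phase of our algorithm adapts gradient flow trapping [11], [12]. Theorem 3 uses a counting argument of Krajíček, Pudlák and Takeuti [13] and the partially secret codes of Decatur, Goldreich and Ron [14].

*Paper outline:* Section II describes the problem and the cost model. Section III proves the lower bound, and Section IV presents the algorithm. Section V treats polynomial-time methods.

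## II. Problem formulation and cost model

We consider the penalized problem (SepNCOP) of [1]:

$$\phi^*=\min_{x\in\Omega}\Big\{\phi(x):=g(x)+\sum_{i=1}^M h_i(F_i(x_i))\Big\},\tag{1}$$

where $g(x)=\sum_i g_i(x_i)$ and $\Omega=\{x: x_i\in X_i,\ \sum_i(A_ix_i-b_i)=0\}$.

*Assumption 1:* The functions $g_i$ and the sets $X_i$ are closed and convex. Each $h_i$ is convex and Lipschitz, each Jacobian $F_i'$ is Lipschitz, and the product of these two constants is at most $L$. A point $x^0\in\Omega$ with $\phi(x^0)-\phi^*\le\Delta$ is given.

Let $\psi(x;p)$ be obtained from $\phi(x)$ by linearizing every $F_i$ at $p_i$. The SCP step is

$$v(p)=\operatorname*{argmin}_{x\in\Omega}\Big\{\psi(x;p)+\frac L2\|x-p\|^2\Big\}.$$

Applying [1, Lemma 1] to each subsystem gives $|\phi(x)-\psi(x;p)|\le\frac L2\|x-p\|^2$. Strong convexity of the subproblem then yields

$$\phi(v(p))\le\phi(p)-\frac L2\|v(p)-p\|^2,\qquad p\in\Omega.\tag{2}$$

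We call $p\in\Omega$ *$\varepsilon$-stationary* if $L\|v(p)-p\|\le\varepsilon$. Up to scaling, this is the stopping test of [1, Algorithm 1] with exact subproblem solutions.

*Assumption 2:* Subsystems $1,\dots,k$, called *expensive*, have one variable each, and their maps $F_i$ are unknown. The other maps $F_i$ and all the $h_i$ are known.

*Definition 1:* A method may use two operations, in any order.

- In a *round*, it evaluates $F_i$ and $F_i'$ at one point of its choice for each $i\le k$. The points need not satisfy the constraints.
- In a *subproblem*, it specifies any closed convex function $r$. It receives a minimizer of $g+r$ on $\Omega$, if one exists, with the value of $g$ there and its gradient if it exists.

All other computation is free. A method *succeeds* if, on every instance, it returns an $\varepsilon$-stationary point with probability at least $2/3$. We write $N$ and $Q$ for its worst-case numbers of rounds and subproblems.

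By (2), SCP succeeds with $N,Q\le2\Lambda+1$. Rescaling $x$ and $\phi$ shows that $L,\Delta,\varepsilon$ matter only through $\Lambda$.

## III. A lower bound on the number of rounds

The hard instance is a chain of links that must all be opened. Some links open only when the expensive variables match a key. The number of open links acts as a clock. It moves the expensive variables into the region where their unknown maps push them toward the next key.

### A. The construction

Fix $\gamma\in(0,1/8]$ and integers $q\ge2$ and $m,n\ge1$. Put

$$T=4qm,\qquad \tau_j=4q(j-1),\qquad t_j=\tau_j+1\quad(1\le j\le m).$$

The data are vectors $e_1,\dots,e_T\in\{\pm1\}^n$, sets $\mathcal K_j\subseteq\{1,\dots,q\}^k$ and *keys* $c_j\in\mathcal K_j$. Distinct members of $\mathcal K_j$ must differ in more than $4\gamma k$ positions.

Let $\Pi$ be the polytope of all $(y,z,s)$ with

$$z_t\in[-1,1]^n,\qquad s_t\in[0,1],\qquad 0\le y_i-\sum_{t=1}^Ts_t\le q$$

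for $t\le T$ and $i\le k$. On $\Pi$ we use the norm

$$|(y,z,s)|^2=\|y\|^2/k+\|z\|^2/n+\|s\|^2.$$

Let $\sigma(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Set $\chi(a)=\sigma((a-1+2\gamma)/\gamma)$. Then $\chi(a)=0$ for $a\le1-2\gamma$, and $\chi(a)=1$ for $a\ge1-\gamma$. Also $\chi'\ge1$ wherever $1/4\le\chi\le3/4$. Define

$$a_t=e_t^Tz_t/n,\qquad\chi_t=\chi(a_t),\qquad\chi_0=1,\qquad\chi_{T+1}=0,$$

$$B_{j,c}(y)=\frac1k\sum_{i=1}^k\sigma\big(2-4|y_i-\tau_j-c(i)|\big).$$

Put $\beta_{t_j}=\sum_{c\in\mathcal K_j}\chi(B_{j,c})$, and $\beta_t=1$ for all other $t$. With $\alpha=\gamma^2/200$, let

$$\Psi=\sum_{t=1}^T\Big[s_t(1-2\chi_t)-\chi_t-\alpha(2+a_t)(\chi_{t+1}+\chi_{t-1}\beta_t)\Big].\tag{3}$$

If $B_{j,c}(y)\ge1-2\gamma$, then $|y_i-\tau_j-c(i)|<1/2$ for at least $(1-2\gamma)k$ indices. Hence the closed sets $\{B_{j,c}\ge1-2\gamma\}$ are pairwise disjoint. It follows that $0\le\beta_t\le1$, and that locally at most one summand of (3) depends on $y$.

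Apart from $y$, summand $t$ involves only $s_t,z_{t-1},z_t,z_{t+1}$. In the norm $|\cdot|$, its factors and their gradients are bounded and Lipschitz, with constants depending only on $\gamma$. Therefore $\nabla\Psi$ is $(\mu/2)$-Lipschitz on $\Pi$ for some $\mu=\mu(\gamma)\ge1$. Since $\sigma'\le3/2$, every direction $d$ that changes only $y$ satisfies

$$|\nabla\Psi^Td|\le3\alpha\cdot\frac3{2\gamma}\cdot6\,|d|\le\frac\gamma7|d|.\tag{4}$$

Next, let $\omega$ be the even function that vanishes for $|u|\ge q+1$ and has $\omega'(u)=\sigma(4u)\sigma(q+1-u)$ for $u\ge0$. Then $|\omega'|\le1$, $\omega'=1$ on $[1/4,q]$, and $\omega'$ is $6$-Lipschitz. The expensive part is

$$W(y)=\sum_{i=1}^kW_i(y_i),\qquad W_i(u)=\frac1{4k}\sum_{j=1}^m\omega\big(u-\tau_j-c_j(i)\big).$$

The $j$th term of $W_i$ is supported in $[\tau_j-q,\tau_j+2q+1]$, and these intervals are disjoint. An evaluation of $W_i$ and $W_i'$ thus depends on at most one symbol $c_j(i)$, determined by the evaluation point. We say that it *reads* this symbol.

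*Lemma 1:* Let $\eta=\alpha\gamma/2$. Suppose that at a point of $\Pi$ every feasible direction $d$ satisfies $\nabla(\Psi+W)^Td\ge-\eta|d|$. Then $a_T>1-3\gamma/2$.

*Proof:* Every term of (3) is nonincreasing in $a_t$, and

$$-\partial\Psi/\partial a_t\ge\kappa_t:=\chi'(a_t)+\alpha(\chi_{t+1}+\chi_{t-1}\beta_t).$$

The direction $e_t-z_t$ in block $t$ is feasible. It increases $a_t$ at rate $1-a_t$ and has norm at most $\sqrt{2(1-a_t)}$. If $a_t\le1-\gamma$, the hypothesis gives $\kappa_t\le\eta\sqrt{2/\gamma}\le\alpha/4$. Hence

$$\kappa_t>\alpha/4\quad\Longrightarrow\quad\chi_t=1.\tag{5}$$

Call link $t$ *open* if $\chi_t>3/4$. By (5), every other link has $\chi_t<1/4$. Also by (5), link $t$ is open whenever link $t+1$ is. So the open links are $1,\dots,\tau$ for some $\tau\ge0$.

Consider the direction that increases $s_t$ and every $y_i$ at unit rate. Its norm is $\sqrt2$. By (4), the derivative of $\Psi+W$ along it is within $1/4+\gamma/7$ of $1-2\chi_t$. This derivative is below $-1/5$ for open links and above $1/5$ for the others. The direction is feasible if $s_t<1$, and its opposite is feasible if $s_t>0$. Therefore $s_t=1$ for open links and $s_t=0$ otherwise, so that $\sum_ts_t=\tau$.

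Suppose that $\tau<T$. Link $\tau+1$ is not open, so (5) gives $\beta_{\tau+1}<1$. Thus $\tau=\tau_j$ for some $j$, and $y\in[\tau_j,\tau_j+q]^k$.

Let $\nu$ be the fraction of indices with $|y_i-\tau_j-c_j(i)|>1/4$. Move these coordinates toward $\tau_j+c_j(i)$ at unit rate. This direction is feasible, has norm $\sqrt\nu$, and decreases $W$ at rate $\nu/4$. By (4) and the hypothesis,

$$\nu/4\le(\gamma/7+\eta)\sqrt\nu,$$

so $\nu\le\gamma$. Then $B_{j,c_j}\ge1-\gamma$ and $\beta_{\tau+1}=1$, a contradiction.

Hence $\chi_T>3/4$, which implies the claim. ∎

### B. The separable instance

Let $\xi=(y/\sqrt k,z/\sqrt n,s)\in\mathbb R^{M-1}$. In these coordinates $|\cdot|$ is the Euclidean norm, and we regard $\Pi$ and $\Psi$ as defined on them.

For $i<M$, subsystem $i$ is scalar, $X_i$ is the range of $\xi_i$ on $\Pi$, and $g_i=0$. Its map is

$$F_i(x_i)=C_0-\frac\mu2x_i^2+\begin{cases}W_i(\sqrt k\,x_i),&i\le k,\\0,&i>k.\end{cases}$$

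Subsystem $M$ has no nonlinear map. It has $X_M=\Pi$ and the strongly convex cost $g_M=\Psi+\frac\mu2\|\cdot\|^2$. The coupling constraint is $x_M=(x_1,\dots,x_{M-1})$, and $x^0=0$.

Choose $C_0$, independently of the keys, so large that the linearization of $F_i$ at any point of $X_i$ is positive on $X_i$. Then the choices $h_i(u)=|u|$ and $h_i(u)=u$ give the same $\phi$ and $\psi$ on $\Omega$. In both cases $\phi=\Psi+W+\text{const}$ there.

*Lemma 2:* This instance satisfies Assumptions 1 and 2 with $L=\mu+2$ and $\Delta=7T$. For $\varepsilon=\eta/3$, every $\varepsilon$-stationary point has $a_T>1-2\gamma$. Moreover, $L\Delta/\varepsilon^2=C_\gamma qm$, where $C_\gamma$ depends only on $\gamma$.

*Proof:* The value of $L$ follows from the Lipschitz bound on $\omega'$. The value of $\Delta$ follows from $|\Psi|\le3T$ and $-T\le W\le0$.

Let $p$ be $\varepsilon$-stationary. The gradient of the SCP objective at $v(p)$ differs from $\nabla\phi(v(p))$ by at most $2L\|v(p)-p\|\le2\varepsilon$. Lengths in $\Omega$ are $\sqrt2$ times the corresponding lengths in $\Pi$. Since $2\sqrt2\,\varepsilon\le\eta$, Lemma 1 applies at $v(p)$. Finally, the values of $a_T$ at $p$ and $v(p)$ differ by at most $\varepsilon/L<\gamma/2$. ∎

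### C. The lower bound

*Theorem 1:* For every $\theta>0$ there is $c_\theta>0$ with the following property. For all $\Lambda,k,Q\ge1$, every method that succeeds under Assumptions 1 and 2 satisfies

$$N+1\ge c_\theta\,\Lambda\,Q^{-(1+\theta)/k}.$$

This remains true if all $h_i$ are required to be the absolute value, or all the identity.

*Proof:* Choose $\gamma\in(0,1/8]$ with $1/(1-3\gamma)\le1+\theta$, and put

$$q=\Big\lceil(6\cdot2^kQ)^{1/((1-3\gamma)k)}\Big\rceil,\qquad m=\Big\lfloor\frac\Lambda{C_\gamma q}\Big\rfloor.$$

Then $2\le q=O(Q^{(1+\theta)/k})$, so it suffices to prove $N\ge\gamma m$. Suppose that $N<\gamma m$. Choose $n$ with $(Q+1)Te^{-n/8}\le1/6$. Draw all $e_t$ and $c_j$ independently and uniformly, and set $\mathcal K_j=\{c_j\}$.

Call a key *exposed* once more than $\gamma k$ of its symbols have been read. At most $kN$ symbols are read, so some key always remains unexposed. Let $j$ denote the first unexposed key at the current time. This index never decreases.

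Let $\Psi^{[j]}$ be obtained from (3) by replacing $\beta_{t_j}$ and all $\chi_t$ with $t\ge t_j$ by zero. It depends only on the vectors $e_t$ with $t<t_j$ and on $c_1,\dots,c_{j-1}$. Its gradient obeys the same Lipschitz bound as $\nabla\Psi$.

Consider a modified run in which each subproblem is answered with the current $\Psi^{[j]}$ in place of $\Psi$. Call an answer *lucky* if it satisfies

$$B_{j,c_j}>1-2\gamma\qquad\text{or}\qquad a_t>1-2\gamma\ \text{ for some }t\ge t_j.$$

At an answer that is not lucky, all the removed factors vanish together with their gradients. So the true and modified costs have the same value and gradient there. The optimality condition $-\nabla g(x)\in\partial(r+\iota_\Omega)(x)$, where $\iota_\Omega$ is the indicator of $\Omega$, therefore holds for both costs. By strong convexity, this answer is also the true answer. Thus the two runs coincide if no answer is lucky.

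In the modified run, condition on the method's random seed, the symbols read so far, and the data defining $\Psi^{[j]}$. These determine the current answer. The vectors $e_t$ with $t\ge t_j$ and the unread symbols of $c_j$ remain independent and uniform.

By Hoeffding's inequality, each event $a_t>1-2\gamma$ with $t\ge t_j$ has probability at most $e^{-n/8}$. The event $B_{j,c_j}>1-2\gamma$ requires at least $(1-3\gamma)k$ unread symbols to satisfy $|y_i-\tau_j-c_j(i)|<1/2$. Each does so with probability at most $1/q$. Hence this event has probability at most

$$2^kq^{-(1-3\gamma)k}\le1/(6Q).$$

The same conditioning shows that the output has $a_T>1-2\gamma$ with probability at most $e^{-n/8}$. By a union bound and Lemma 2, the true run returns an $\varepsilon$-stationary point with probability at most $1/3$. The method therefore fails on some instance. ∎

*Remark 1:* The proof allows the method to know $\Omega$, and it needs only $M=k+O(\Lambda\log(2\Lambda Q))$ subsystems. On these instances, an iteration of dual decomposition costs at most one subproblem, with $r$ depending on $x_M$ alone. So Theorem 1 also holds when $Q$ counts inner iterations.

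## IV. A two-level algorithm with fewer rounds

In this section the expensive terms are *smooth*: for $i\le k$, the map $F_i:\mathbb R\to\mathbb R$ is scalar-valued and $h_i$ is the identity. Any penalty term with an $L$-Lipschitz derivative can be written in this way. The other terms may be nonsmooth.

We rescale so that $L=\varepsilon=1$ and $\Delta=\Lambda$. Write $y_x=(x_1,\dots,x_k)$, $d(x,p)=\|y_x-y_p\|$ and $f(y)=\sum_{i\le k}F_i(y_i)$.

The algorithm first uses subproblems to build a finite pool of points, with a known quadratic in place of $f$. It then searches the pool using evaluations alone.

### A. Sampling the scalar maps

Call $\xi\in\mathbb R^k$ *sampled* if each $F_i$ has been evaluated at $\xi_i$, possibly in different rounds. Then $f(\xi)$ and $\nabla f(\xi)$ are known.

*Lemma 3:* Let $K\ge1$, $R\ge2$ and $\zeta=1/256$. Suppose that at most $I$ centers $y^0,y^1,\dots$ arrive one at a time, with $\|y^{l+1}-y^l\|\le R$ and $I$ known. Using

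$$O\big(KI\log R+K\log(kIR)\big)$$

rounds in total, one can ensure the following after each center $y^l$. Every $y$ with $\|y-y^l\|\le R$ has a sampled $\xi$ with $\|\xi-y\|\le3\|y-y^l\|/K+\zeta$.

*Proof:* For $l\ge1$, let $2^{\nu}$ be the largest power of two dividing $l$. Put $\pi(l)=l-2^\nu$ and $r_i^l=|y_i^l-y_i^{\pi(l)}|$, so that $\|r^l\|\le2^\nu R$. Define

$$a_i^l=\frac{\zeta4^{-\nu}r_i^l}{4R},\qquad b_i^l=2^{\nu+1}r_i^l,\qquad a_i^0=\frac\zeta{2\sqrt k},\qquad b_i^0=IR.$$

When $y^l$ arrives, evaluate $F_i$ at $y_i^l$. Also evaluate it on both sides of $y_i^l$, at all distances $a_i^l(1+1/K)^j\le b_i^l$ with integer $j\ge0$. A point at distance $t\le b_i^l$ from $y_i^l$ is then within $t/K+a_i^l$ of an evaluation point.

This takes $O(K\log(kIR))$ rounds for $l=0$ and $O(K(\nu+\log R))$ rounds for $l\ge1$. The values of $\nu$ sum to at most $I$, which gives the stated count.

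Now fix $y$ and $i$. Follow the chain $l,\pi(l),\dots,0$ to the first index $l'$ with $|y_i-y_i^{l'}|\le b_i^{l'}$. Index $0$ always qualifies. Each move before $l'$ multiplies the distance to $y_i$ by at most $1+2^{-\nu-1}$. The values of $\nu$ along the chain are distinct, so $|y_i-y_i^{l'}|\le3|y_i-y_i^l|$.

The error in coordinate $i$ is thus at most $3|y_i-y_i^l|/K+a_i^{l'}$. The sum of the vectors $a^{l'}$ over the whole chain has norm at most $\zeta/2+\sum_{\nu\ge0}\zeta2^{-\nu}/4=\zeta$. ∎

### B. The algorithm

For $u\in\mathbb R^k$ and $p\in\Omega$, define

$$\Phi_u(x)=\phi(x)-f(y_x)+\|y_x-u\|^2,\qquad u(p)=y_p-\tfrac12\nabla f(y_p).$$

The function $\Phi_u$ contains no expensive term. Expanding the square and using the Lipschitz continuity of $\nabla f$ gives

$$\Phi_u(x)-\Phi_u(p)\ge\phi(x)-\phi(p)+\tfrac12d(x,p)^2-2\|u-u(p)\|\,d(x,p).\tag{6}$$

Given a center $\bar x$, let $w_u(p)$ be the SCP step from $p$ for minimizing $\Phi_u$ on $\{x\in\Omega:d(x,\bar x)\le R\}$. The term $\|y_x-u\|^2$ is kept in the convex part. This step costs one subproblem and no round.

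To *sample at $p$* means to pass $y_p$ to Lemma 3 as the next center. Let $\tilde\phi(x)$ be $\phi(x)$ with $f$ replaced by its linearization at a sampled vector nearest to $y_x$.

**ALGORITHM 1:** *(Two-level pool method)*

**Initialization:** Given $R\in[2,\Lambda]$, put

$$\delta=\tfrac1{32},\quad K=96\sqrt R,\quad J=\lceil\log_8(32R)\rceil,\quad I=1+\lceil97J\Lambda/R\rceil,$$

and $D_j=4^{-j}R$, $\eta_j=(2-2^{-j})\delta$. Obtain $g(x^0)$ from one subproblem, set $\bar x=x^0$, and sample at $\bar x$.

**Outer iteration:**

*Step 1.* Choose a $\delta$-net $U$ inside the ball of radius $R$ about $u(\bar x)$, with $|U|\le(65R)^k$. Start a new pool $\mathcal P=\{\bar x\}$.

*Step 2 (subproblems only).* While some $u\in U$ has no assigned point $x_u$, or has $\Phi_u(x_u)>\min_{\mathcal P}\Phi_u+\delta^2$, do the following. Take a minimizer $p$ of $\Phi_u$ on $\mathcal P$. Replace $p$ by $w_u(p)$ as long as $\|w_u(p)-p\|>\delta$. Then set $x_u=p$ and add it to $\mathcal P$.

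*Step 3 (rounds only).* Set $p_0=\bar x$. For $j=0,\dots,J-1$, choose

$$p_{j+1}\in\operatorname{argmin}\{\tilde\phi(x)+\eta_jd(x,p_j):x\in\mathcal P,\ d(x,p_j)\le D_j\}$$

and sample at $p_{j+1}$.

*Step 4.* If $d(p_J,\bar x)>R/2$, set $\bar x=p_J$ and go to Step 1. Otherwise return $x_u$ for some $u\in U$ with $\|u-u(p_J)\|\le\delta$.

**End.**

The net in Step 1 exists by the usual volume bound. The point $u$ in Step 4 exists because $\|u(p_J)-u(\bar x)\|\le\frac32d(p_J,\bar x)\le R$.

*Lemma 4:* As long as at most $I$ centers have been used, Step 3 ends with

$$\phi(p_J)\le\phi(x)+2\delta\,d(x,p_J)+\delta^2\qquad\forall x\in\mathcal P,\tag{7}$$

$$\phi(p_J)+\delta\,d(p_J,\bar x)\le\phi(\bar x)+\delta R/7.\tag{8}$$

*Proof:* Put $E_j=8^{-j}\delta R$, so that $\delta^2/8<E_J\le\delta^2$. By Lemma 3, on the ball $d(x,p_j)\le D_j$ we have

$$2|\tilde\phi(x)-\phi(x)|\le(3D_j/K+\zeta)^2\le18D_j^2/K^2+2\zeta^2\le E_{j+1}.$$

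We show by induction that all $x\in\mathcal P$ satisfy

$$\phi(p_{j+1})+\eta_jd(p_{j+1},p_j)\le\phi(x)+\eta_jd(x,p_j)+E_{j+1}.\tag{9}$$

For $x$ in the ball, this follows from the choice of $p_{j+1}$. For $j=0$, the ball contains $\mathcal P$.

Let $j\ge1$ and $d(x,p_j)>D_j$. The induction hypothesis, the triangle inequality and the identity $(\eta_j-\eta_{j-1})D_j=E_j$ give

$$\phi(p_j)\le\phi(x)+\eta_{j-1}d(x,p_j)+E_j\le\phi(x)+\eta_jd(x,p_j).$$

So (9) for $x$ follows from (9) for the point $p_j$, which lies in the ball.

Inequality (7) follows from (9) with $j=J-1$ and the triangle inequality. For (8), take $x=p_j$ in (9) and sum over $j$, using $\eta_j\ge\delta$. ∎

*Theorem 2:* Let Assumptions 1 and 2 hold with smooth expensive terms, and let $k\le\Lambda$ and $2\le R\le\Lambda$. Then Algorithm 1 returns an $\varepsilon$-stationary point with

$$N=O\big(\Lambda R^{-1/2}\log^2R\big),\qquad Q=O\big(\Lambda^2(65R)^k\big).$$

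The implied constants are absolute.

*Proof:* We first count rounds. By (8), every outer iteration except the last decreases $\phi(\bar x)$ by at least $\delta R/3=R/96$. So there are at most $97\Lambda/R$ outer iterations, and the budget of $I$ centers is respected. Lemma 3 gives

$$N=O\big(\Lambda R^{-1/2}\log^2R+\sqrt R\log\Lambda\big).$$

The second term is absorbed because $R/\log R=O(\Lambda/\log\Lambda)$.

Next, fix an outer iteration and $u\in U$. List the points $p$ at which $w_u(p)$ is computed. The first has $\Phi_u(p)\le\Phi_u(\bar x)$. Each later point lowers $\Phi_u$ by at least $\delta^2/2$, either by (2) or by the restart condition in Step 2. By (6) with $p=\bar x$,

$$\Phi_u(x)\ge\Phi_u(\bar x)-\Lambda-2R^2\qquad\forall x\in\Omega.$$

Thus $u$ uses $O(\Lambda+R^2)$ subproblems. Multiplying by $|U|$ and by $97\Lambda/R$ gives the bound on $Q$.

It remains to check the output $x_u$. Write $p=p_J$ and $d=d(x_u,p)$. When Step 2 ends, $\Phi_u(x_u)\le\Phi_u(p)+\delta^2$. Combining this with (6) and (7) gives

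$$d^2/2\le4\delta d+2\delta^2,\qquad\text{hence}\qquad d\le9\delta.$$

Let $w=w_u(x_u)$, so that $\|w-x_u\|\le\delta$. Since $d(w,\bar x)\le R/2+10\delta<R$, the ball constraint is inactive at $w$. Its optimality condition is therefore that of $v(x_u)$, with $\nabla f(y_{x_u})$ replaced by $2(y_w-u)$. Strong convexity and the identity $\nabla f(y_p)=2(y_p-u(p))$ yield

$$\|v(x_u)-w\|\le\|2(y_w-u)-\nabla f(y_{x_u})\|\le2(d+\delta)+2\delta+d.$$

Consequently $\|v(x_u)-x_u\|\le3d+5\delta\le1$. ∎

*Corollary 1:* Consider problems satisfying Assumptions 1 and 2 with smooth expensive terms.

(a) Let $\log\Lambda\le k\le\Lambda$ and $S\le\Lambda^{1/3}$. As $S\to\infty$, the least $Q$ for which $\Lambda/S$ rounds suffice lies between $S^{(1-o(1))k}$ and $S^{(2+o(1))k}$.

(b) Let $k$ depend on $\Lambda$, and let $\Lambda\to\infty$. A successful method with $Q=\Lambda^{O(1)}$ and $N=o(\Lambda)$ exists if and only if $k=o(\log\Lambda)$.

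*Proof:* For (a), Theorem 1 gives $Q\ge(c_\theta S/2)^{k/(1+\theta)}$ for every $\theta>0$. Conversely, apply Theorem 2 with $R=CS^2\log^4S$ for a large constant $C$, and use $\Lambda^2\le e^{2k}$.

For (b), if $k=o(\log\Lambda)$, take $R=\Lambda^{1/k}\to\infty$ in Theorem 2. Otherwise $Q^{1/k}$ is bounded along a subsequence, on which Theorem 1 gives $N=\Omega(\Lambda)$. ∎

## V. Polynomial-time methods with explicit convex data

Theorem 1 hides $g$ behind the subproblem solver. We now give it to the method. An instance is *explicit* if $\Omega$ is listed by rational linear constraints, the known maps are rational quadratics, $h_i=|\cdot|$, and $g$ is given by a program. The program computes $g$ and $\nabla g$ at rational points within a fixed polynomial time bound. The expensive maps are still accessed in rounds.

We use two published results.

- There is $\varkappa\in(0,1)$ such that every large length $n$ admits a binary linear code of dimension at least $\varkappa n$ and distance greater than $\varkappa n$. It can be encoded, and decoded from $\varkappa n/2$ errors, in polynomial time. This follows from [15] by padding with zeros.
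- If polynomial-size circuits find the satisfying assignment of every uniquely satisfiable formula, then $\mathrm{NP}\subseteq\mathrm{P/poly}$. This follows from the randomized reduction of [16] by amplifying it and fixing its random bits.

*Theorem 3:* Suppose that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. There is an absolute constant $c>0$ such that the following holds for every $\theta>0$. No randomized method, running in time polynomial in $\Lambda$ and the input length, succeeds with $N\le c\Lambda$ on all explicit instances with $k\le\Lambda^\theta$ and sufficiently large $\Lambda$.

*Proof:* Fix a rational $\gamma\in(0,\varkappa/8]$ so small that, for every $k$, at most $2^{\varkappa k/2}$ subsets of $\{1,\dots,k\}$ have size at most $\gamma k$. Take $q=2$, rational $\mu$ and $C_0$, and $c=\gamma/(4C_\gamma)$. Suppose that such a method exists.

For a large formula length $\ell$, choose $k=O(\ell)$ with $\varkappa k\ge2\ell$. Choose $m=\ell^{O(1)}$ so that $\Lambda=2C_\gamma m$ satisfies $k\le\Lambda^\theta$, and $n=O(m\ell)$ with $\varkappa n\ge m\ell$. We take $k$ and $n$ to be powers of four, so that all scalings are rational. Note that $N<\gamma m$.

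*Encoding the keys.* Let $\mathcal C$ be the code of length $k$, with its two symbols identified with $1,2$. Draw a uniformly random linear map $H:\mathcal C\to\mathbb F_2^\ell$. Consider the event that some nontrivial sum of components of $H$ equals a sum of at most $\gamma k$ coordinate functionals, the empty sum included. Its probability is less than $2^\ell2^{\varkappa k/2}2^{-\varkappa k}\le1$.

Fix $H$ outside this event. Then $H$ is onto. Moreover, any $\lfloor\gamma k\rfloor$ symbols of a uniform codeword are jointly independent of its image under $H$.

*The instance.* Take $m$ uniquely satisfiable formulas of bit length $\ell$, with satisfying assignments $w_1,\dots,w_m$ padded to $\ell$ bits. Put $\mathcal K_j=H^{-1}(w_j)$, and draw the keys $c_j\in\mathcal K_j$ independently and uniformly. For $t_j\le t<t_j+4q$, let $e_t$ be the length-$n$ encoding of $(w_1,\dots,w_j,0,\dots,0)$, written with signs.

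The function $\Psi$ does not depend on the choice of $c_j$ in $\mathcal K_j$. We claim that it can be computed from the formulas and $H$ alone.

If $a_t>1-2\gamma$, the signs of $z_t$ differ from $e_t$ in fewer than $2\gamma n$ places. So we decode these signs and test the result against the formulas. This either identifies $e_t$ or shows that $\chi_t=0$. Likewise, we round $y-\tau_j$, decode it, and test its image under $H$. This either identifies $w_j$ and the only possibly nonzero term of $\beta_{t_j}$, or shows that $\beta_{t_j}=0$. These factors are nonnegative, so their gradients vanish whenever they do.

The remaining factor $2+a_t$ in (3) is needed only if $\chi_{t+1}>0$ or $\chi_{t-1}\beta_t>0$. In either case, the assignments already recovered determine $e_t$. Thus $\Psi$ and $\nabla\Psi$ are computable in polynomial time, and the instance is explicit.

*Removing one key.* By Lemma 2, decoding a successful output gives every $w_j$. In each run, some key has at most $\gamma k$ symbols read. Let $P_j$ be the probability that the run succeeds and key $j$ has this property. Then $\sum_jP_j\ge2/3$.

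Given all the formulas and all assignments except $w_j$, run the method with $c_j$ replaced by a uniform codeword of $\mathcal C$. Abort if it exceeds its time bound or tries to read more than $\gamma k$ symbols of $c_j$. By the choice of $H$, every transcript that does not abort has the same probability as in the true run. The simulation therefore finds $w_j$ with probability at least $P_j$.

*Building circuits.* Let $\mathcal S$ be any nonempty set of uniquely satisfiable formulas of length $\ell$. Draw the $m$ formulas independently and uniformly from $\mathcal S$, and draw $j$ uniformly. The simulation succeeds with probability at least $2/(3m)$.

By averaging, we can fix $j$, the other formulas, their assignments and all random choices. This gives a polynomial-size circuit that solves at least a $2/(3m)$ fraction of $\mathcal S$. Start from all uniquely satisfiable formulas of length $\ell$, and repeat on those still unsolved. After $2m\ell$ repetitions none remains. Running these circuits together and checking their outputs gives $\mathrm{NP}\subseteq\mathrm{P/poly}$, a contradiction. ∎

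## VI. Conclusion

For $k$ smooth scalar black boxes, the saving in rounds over SCP is governed by $Q^{1/k}$ in the range of Corollary 1. With polynomially many subproblems, the order $\varepsilon^{-2}$ can be improved exactly when $k=o(\log\Lambda)$.

Three questions remain open. The first is the exact exponent in Corollary 1(a). The second is whether Theorem 2 extends to nonsmooth expensive terms. The third is whether the lower bounds hold when the large convex subsystem is replaced by polynomially many scalar ones.

## References

[1] Q. Tran Dinh, I. Necoara and M. Diehl, "A dual decomposition algorithm for separable nonconvex optimization using the penalty function framework," *Proc. 52nd IEEE Conf. Decision and Control*, 2013.

[2] C. Cartis, N. I. M. Gould and Ph. L. Toint, "On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming," *SIAM J. Optim.*, vol. 21, 2011.

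[3] D. Drusvyatskiy and C. Paquette, "Efficiency of minimizing compositions of convex functions and smooth maps," *Math. Program.*, vol. 178, 2019.

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[5] H. Zhou, C. Liu and T. Suzuki, "Gradient descent is optimal for nonconvex optimization when $d\ge7$," arXiv:2612.39689.

[6] W. Ou, A. Paudice and X. Wang, "Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization," arXiv:2612.42959.

[7] S. Chewi, S. Bubeck and A. Salim, "On the complexity of finding stationary points of smooth functions in one dimension," *Proc. ALT*, 2023.

[8] H. Hamaguchi, N. Marumo and A. Takeda, "The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness," arXiv:2612.32206.

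[9] G. Lan, "Gradient sliding for composite optimization," *Math. Program.*, vol. 159, 2016.

[10] I. Fomin and A. V. Gasnikov, "Saddle-point problems with a low-dimensional block do not need accurate inner solves," arXiv:2609.32441.

[11] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," *Proc. COLT*, 2020.

[12] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," *Proc. COLT*, 2023.

[13] J. Krajíček, P. Pudlák and G. Takeuti, "Bounded arithmetic and the polynomial hierarchy," *Ann. Pure Appl. Logic*, vol. 52, 1991.

[14] S. Decatur, O. Goldreich and D. Ron, "Computational sample complexity," *SIAM J. Comput.*, vol. 29, 1999.

[15] J. Justesen, "A class of constructive asymptotically good algebraic codes," *IEEE Trans. Inform. Theory*, vol. 18, 1972.

[16] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, vol. 47, 1986.
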